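\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ba}{\bar a}
\newcommand{\bA}{\bar A}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\cee}{\mathrm{CEE}}
\newcommand{\net}{\mathrm{NET}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Separating Habituation from Time Trends in Micro-Randomized Trials:
Minimax Rates and a Rate-Optimal Design under Smooth Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding how often a mobile health intervention should prompt its users requires
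knowing why its effect declines: because prompts accumulate (habituation), or
because time passes. We study how accurately any trial can separate the two.
Each of $n$ participants has $J\ge n$ decision points and functional outcomes. A
participant's effect is the sum of a personal drift of smoothness $\alpha$, a
sufficiently smooth response to accumulated dose that is of order one over the
study, and a short-term carryover. Consider all adaptive designs whose
randomization probabilities are within root-mean-square distance $\rho$ of a
given constant. For $\alpha\ge1/2$, we prove that the minimax squared error for
cumulative habituation is of order
\[
\min\Big\{1,\ \frac{J^{1/(2\alpha+1)}}{n\,(1+\rho^2J^{2\alpha/(2\alpha+1)})}\Big\}.
\]
The standard micro-randomized trial ($\rho=0$) therefore needs more participants
as it gets longer. We propose a design that briefly advances or delays prompts
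and then restores the dose. When $\alpha>1/2$, it permits consistent estimation
from a single participant, even if $\rho$ tends slowly to zero. When
$\alpha\le1/2$, no design does so uniformly over the model. We also find the
minimax rate for the delayed effect of a prompt when habituation fades at $d$
unknown exponential rates shared by the participants and $\alpha\ge2d-1/2$. One
participant then suffices exactly when $\alpha>2d-1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Mobile health (mHealth) interventions support behavior change through repeated
prompts. They are commonly evaluated in a micro-randomized trial (MRT), which
randomizes the delivery of a prompt at each of many decision points
\citep{klasnja2015}. A recurring finding is that prompts work less well as the
study goes on. What should be done about this depends on the cause. If interest
fades whatever the app does, prompts should be sent while they still work. If
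each prompt weakens the response to later ones, a prompt with a positive
immediate effect may have no net value.

Our work is motivated by the analysis of the HeartSteps MRT in \citet{yu2024}.
They extended the causal excursion effect (CEE) of \citet{boruvka2018} to
functional outcomes, with one nonparametric curve in the minutes after a prompt
and another in the decision point index. The second curve declined, and they
suggested habituation as an explanation for the speed of the decline. Under a
constant randomization probability, however, the number of prompts received is
almost proportional to time in the study. Once the time trend is nonparametric
and differs among participants, it is unclear whether such a trial can support
this explanation, or whether another trial could.

Existing designs for habituation compare groups of units that follow very
different schedules \citep{hohnhold2015,basse2023,wang2026}. They need few
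assumptions on the outcomes, and their precision comes from the number of units.

Work on single-unit experiments mostly restricts carryover to a finite order
\citep{bojinov2023,guo2026,hu2026} or assumes geometric mixing
\citep{huwager2022,johari2026}. Those conditions are not aimed at an effect that
is tiny at each lag and accumulates over the whole study. Three of the papers in
this area are closest to ours. \citet{liang2023} allow long carryover and
non-random disturbances in a linear time-invariant model under Bernoulli
assignment. \citet{guo2026} optimize Markov designs for a finite impulse response
with detrended outcomes. \citet{johari2026} show that the variance of an
untruncated policy gradient estimator can grow with the horizon. To our
knowledge, the minimax rate over designs and estimators has not been found for
accumulating carryover in the presence of a smooth unit-specific drift.

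We find this rate in a nonparametric model with functional outcomes, for drift
that is smooth enough and $n\le J$. One formula gives the dependence on the
number of participants, the length of the trial, the smoothness of the drift,
the permitted departure from constant randomization, and the complexity of
recovery from habituation. The lower bound covers every estimator and every
adaptive design, including designs run by learning algorithms. The upper bound
is attained by an explicit non-adaptive design. The formula shows that
lengthening a standard MRT makes the worst-case error larger. It also leads to
the exact smoothness above which a vanishing change in the randomization
probabilities makes one participant enough.

Several tools are borrowed. Estimating a derivative by small random
perturbations is the idea of \citet{spall1992} and \citet{wager2021}, and
higher-order differences were used for this purpose by \citet{fabian1967}.
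Designs that cancel polynomial trends go back at least to \citet{cox1951}. The
lower bound combines the two-point method \citep{tsybakov2009} with the
frequency-domain view of input design \citep{mehra1974}.

Section~\ref{sec:heart} states the motivating questions, and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} gives the model,
the design and the estimator. Section~\ref{sec:theory} contains the main results,
and Section~\ref{sec:disc} discusses their limits. All proofs are in the
Supplementary Material that follows the discussion.

\section{Declining Effects in the HeartSteps MRT}\label{sec:heart}

HeartSteps had 37 participants and 210 planned decision points per participant.
An available participant received an activity suggestion with probability 0.6
\citep{klasnja2019}. Using the step counts in the 60 minutes after each decision
point, \citet{yu2024} found that the effects of both types of suggestion were
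largest early in the study.

After $j$ such randomizations a participant has received $0.6j+O_p(\sqrt j)$
suggestions. All information separating dose from time lies in the second term.
This raises three questions. How many participants does a standard MRT need to
attribute a decline to habituation? How much can be gained by changing the
randomization probabilities, and how small can the change be? Can the delayed
cost of a prompt be learned for one individual whose speed of recovery is
unknown?

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Observed Data}

For participant $i\le n$ and decision point $j\le J$, we observe a treatment
$A_{ij}\in\{0,1\}$ and then an outcome curve $Y_{ij}\in\RR^T$. Participants are
available at every decision point. On $\RR^T$ we use the norm
$\|y\|^2=T^{-1}\sum_ty_t^2$, and $\|F\|_\infty=\sup_{s\in[0,1]}\|F(s)\|$. Study
time is $s_j=j/J$, and $\bA_{ij}=(A_{i1},\dots,A_{ij})$. We drop the index $i$
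when discussing one participant.

The $nJ$ decisions are made in a fixed order that respects the time order within
each participant. A \emph{design} draws $A_{ij}$ from
$\mathrm{Bernoulli}(p_{ij})$ with a fresh coin. Here $p_{ij}\in[0,1]$ is a known
function of an external random seed and of all earlier observations on all
participants. Fix a reference probability $p\in(0,1)$. For $\rho\in[0,1]$, let
$\mathcal D(\rho)$ be the set of designs for which
\begin{equation}\label{eq:budget}
\frac1{nJ}\sum_{i,j}\EE(p_{ij}-p)^2\le\rho^2
\end{equation}
under every distribution in the model. Thus $\mathcal D(0)$ is the
\emph{standard MRT}, and $\mathcal D(1)$ contains every design.

\subsection{Potential Outcomes and Causal Effects}

Let $Y_j(\ba_j)$ be the potential outcome under the treatment sequence $\ba_j$.
Let $\cG_0\subset\dots\subset\cG_J$ be $\sigma$-fields such that every
$Y_j(\ba_j)$ is $\cG_j$-measurable, and put $\cG_j=\cG_0$ for $j<0$. The field
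$\cG_0$ holds the participant's unobserved characteristics.

\begin{asu}[Sampling]\label{a:samp}
Participants are independent and identically distributed, and are independent of
the seed and the coins. Moreover, $Y_j=Y_j(\bA_j)$ and
$\EE\|Y_j(\ba_j)\|^2\le B^2$ for all $j$ and $\ba_j$.
\end{asu}

The immediate effect of a prompt is
$\tau_j(\ba_{j-1})=Y_j(\ba_{j-1},1)-Y_j(\ba_{j-1},0)$. The total activity produced
by prompts is $\Pi(\ba_J)=\sum_ja_j\tau_j(\ba_{j-1})$. Let $\bA_J$ follow the
standard MRT, and let $\bA_J^{k,a}$ be this sequence with its $k$th entry set to
$a$. Define
\[
\cee(k)=\EE\{\tau_k(\bA_{k-1})\mid\cG_0\},\qquad
\net(k)=\EE\{\Pi(\bA_J^{k,1})-\Pi(\bA_J^{k,0})\mid\cG_0\}.
\]
The population mean of $\cee(k)$ is the marginal effect curve of \citet{yu2024}.
The net effect $\net(k)$ also counts what a prompt does to the effects of later
prompts. If untreated outcomes do not depend on earlier treatments, it is the
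effect on $\sum_jY_j$.

\subsection{Identification}

At a decision point with $p_j=p$, the transformed outcome
\[
\psi_j=\frac{(A_j-p)Y_j}{p(1-p)}
\]
has mean $\tau_j(\bA_{j-1})$ given the past and the potential outcomes. Our
estimator uses the outcomes only through such $\psi_j$. It therefore needs no
model for the untreated outcomes.

\section{A Causal Excursion Effect Model with Habituation}\label{sec:model}

Fix $\alpha>0$, an integer $L\ge0$ and an integer
$\gamma\ge\max(3,2\alpha+1)$. Write $\ua=\lceil\alpha\rceil-1$. Let $\mathcal E$ be
a separable infinite-dimensional Hilbert space.

\begin{asu}[Drift, dose and short-term carryover]\label{a:model}
Each participant has unknown $\cG_0$-measurable functions $\beta,g,r$ with values
in $\RR^T$, and $\phi:[0,1]\to\mathcal E$, such that for every $j$ and
$\ba_{j-1}$,
\begin{equation}\label{eq:model}
\EE\{\tau_j(\ba_{j-1})\mid\cG_{j-L-1}\}
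=\beta(s_j)+g(s_j,x_j)+r(a_{j-L},\dots,a_{j-1}).
\end{equation}
Here $x_j=J^{-1}\sum_{1\le k<j}\phi(s_k)(a_k-p)$, and $a_k=0$ for $k\le0$.
\end{asu}

\begin{asu}[Smoothness]\label{a:smooth}
The drift $\beta$ has $\ua$ continuous derivatives. For $a\le\ua$ and
$s,s'\in[0,1]$,
\[
\EE\|\beta^{(a)}(s)\|^2\le B^2,\qquad
\EE\|\beta^{(\ua)}(s)-\beta^{(\ua)}(s')\|^2\le B^2|s-s'|^{2(\alpha-\ua)}.
\]
The function $\phi$ on $[0,1]$ and the function $g$ on
$[0,1]\times\{\|x\|\le B\}$ have continuous derivatives of orders $0,\dots,\gamma$
with norms at most $B$. Also $\|r\|\le B$.
\end{asu}

With $g=r=0$, model \eqref{eq:model} includes a participant-specific version of
the marginal model of \citet{yu2024}, without additivity in the two time indices.
With $\phi$ constant, $g$ is a smooth function of time and of the cumulative dose
$J^{-1}\sum_{k<j}a_k$. With $\phi(u)\propto(e^{\lambda_1u},\dots,e^{\lambda_du})$,
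it is a smooth function of time and of the discounted doses
$J^{-1}\sum_{k<j}e^{-\lambda_a(s_j-s_k)}a_k$. These are long-memory versions of
the dosage variable of \citet{liao2020}. A Brownian drift has $\alpha=1/2$, and a
drift with a bounded second derivative has $\alpha=2$.

\begin{rmk}
The factor $1/J$ keeps the total habituation over the study of order one. This is
the regime in which habituation can explain a decline spread over the whole
study. All comparisons between trial lengths below refer to this scaling.
\end{rmk}

\subsection{Habituation and the Delayed Effect of a Prompt}

Let $w(s,u)=\partial_xg(s,0)\phi(u)$. To first order, one extra prompt at time $u$
changes the effect at a later time $s$ by $w(s,u)/J$. Define
\[
w_\ell(s)=\partial_u^\ell w(s,u)\big|_{u=s},\qquad
M_\ell(s)=\int_0^sw_\ell(u)\,du,\qquad
\Theta(u)=p\int_u^1w(s,u)\,ds.
\]
We call $M_0$ the \emph{cumulative habituation}, because $pM_0(s)$ adds up the
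changes in effect caused by the prompts sent before $s$, each measured before any
recovery. The functions $M_1,M_2,\dots$ describe how this influence varies with
the age of a prompt. We call $\Theta$ the \emph{delayed effect}, for the following
reason.

\begin{prop}\label{p:net}
Under Assumptions \ref{a:samp}--\ref{a:smooth},
$\net(k)=\cee(k)+S(k)+\Theta(s_k)+O(1/J)$ uniformly in $k$, where $S(k)$ is the
contribution of $r$ at the next $L$ decision points.
\end{prop}

The first two terms involve a bounded number of lags, so $\Theta$ is the
long-range part of the net effect. To estimate it we use a model for recovery.

\begin{asu}[Recovery]\label{a:rec}
There are non-random rates $\lambda_1,\dots,\lambda_d\in[0,\Lambda]$, with
$\Lambda>0$ fixed, such that
$w(s,u)=\sum_{a=1}^db_a(s)e^{-\lambda_a(s-u)}$. The continuous functions $b_a$ are
unknown and participant-specific.
\end{asu}

This holds in the discounted-dose example, however nonlinear $g$ is. We study
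three problems, each with an integer \emph{order} $\kappa$, and we require
$1\le\kappa\le\gamma$.
\begin{enumerate}
\item[(a)] Estimate $\bar M_{\kappa-1}$ under Assumptions
\ref{a:samp}--\ref{a:smooth}. Cumulative habituation has order $\kappa=1$.
\item[(b)] Estimate $\bar\Theta$ under Assumptions \ref{a:samp}--\ref{a:rec}
with known, distinct rates. Here $\kappa=d$.
\item[(c)] Estimate $\bar\Theta$ under Assumptions \ref{a:samp}--\ref{a:rec}
with unknown rates. Here $\kappa=2d$.
\end{enumerate}
On these targets the bar denotes the average over the $n$ participants. For $n=1$
the target is the individual's own curve. Population means are treated in
Section~\ref{sec:ci}.

\subsection{Design and Estimation}\label{sec:design}

Suppose that $\alpha\ge\kappa-1/2$, and set
\[
K=J^{1/(2\alpha+1)},\qquad m=\lfloor J/K\rfloor,\qquad h=m/J,\qquad N=3\kappa\gamma.
\]
Divide the trial into segments of $m$ decision points, and the segments into
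cycles of $N$. Cycle $c=0,1,\dots$ starts after decision point $j_c=cNm$, at time
$\sigma_c=j_c/J$. The number of cycles is the largest multiple of $\gamma$ that
fits. The remaining decision points use probability $p$.

Within cycle $c$ write $\tilde s_j=(j-j_c)/m$, so that
$s_j=\sigma_c+h\tilde s_j$. For a set $I$ of between $m/2$ and $m$ consecutive
points of the cycle, let $v^I_{\ell j}$ be the minimum-norm weights satisfying
\begin{equation}\label{eq:dual}
\frac1m\sum_{j\in I}v^I_{\ell j}\frac{\tilde s_j^{\,a}}{a!}=\one\{a=\ell\},
\qquad 0\le a,\ell<\gamma .
\end{equation}
For large $m$ they are bounded by a constant $C_0\ge1$ (Lemma~\ref{l:weights}).
For a segment $I$, let $I^\circ$ be its last $\lceil m/2\rceil$ points and put
\[
\Psi(I)=\frac1m\sum_{j\in I^\circ}v^{I^\circ}_{0j}\psi_j .
\]
This is a polynomial fit to the transformed outcomes, evaluated at $\sigma_c$. The
first half of the segment serves as a washout period for $r$.

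\paragraph{The probing design, used when $\rho^2m\ge1$.}
Draw an independent fair sign $Z_c\in\{-1,1\}$ for every participant and cycle.
Let $\rho_0=\rho\min(p,1-p)/(2\gamma C_0)$. Each pair $(\ell,\nu)$ with
$0\le\ell<\kappa$ and $0\le\nu<\gamma$ receives three consecutive segments
$I,I',I''$ of the cycle, which we call a probe. On them,
\[
p_j=\begin{cases}
p+\rho_0Z_c\,\nu\,v^I_{\ell j},&j\in I,\\
p,&j\in I',\\
p-\rho_0Z_c\,\nu\,v^{I''}_{\ell j},&j\in I''.
\end{cases}
\]
The first segment displaces the dose, the second measures the effect, and the
third restores the dose. We have $0<p_j<1$, $|p_j-p|\le\rho$ and $\EE p_j=p$. Let
$f_0,\dots,f_{\gamma-1}$ solve $\sum_\nu f_\nu\nu^a=\one\{a=1\}$ for
$0\le a<\gamma$. Writing $I'_{\ell\nu}$ for the middle segment of probe
$(\ell,\nu)$, define
\begin{equation}\label{eq:est1}
\hat w_{\ell c}=\frac{Z_c}{\delta_\ell}\sum_{\nu<\gamma}f_\nu\Psi(I'_{\ell\nu}),
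\qquad\delta_\ell=\rho_0h^{\ell+1}.
\end{equation}

\paragraph{The standard MRT, used when $\rho^2m<1$.}
Now the coins supply the displacement. With $I,I',I''$ the first three segments of
cycle $c$, define
\begin{equation}\label{eq:est2}
\hat w_{\ell c}=\frac{Z_{\ell c}}{\delta_\ell}\{\Psi(I'')-\Psi(I)\},\qquad
Z_{\ell c}=\frac1{\sqrt m}\sum_{j\in I'}v^{I'}_{\ell j}\frac{A_j-p}{p(1-p)},\qquad
\delta_\ell=\frac{h^{\ell+1}}{\sqrt m}.
\end{equation}

\paragraph{Two-stage estimator.}
In Stage 1, average $\hat w_{\ell c}$ over participants. Split the cycles into
consecutive groups of $\gamma$. On the time span of each group, interpolate the
averages at the nodes $\sigma_c$ by a polynomial of degree less than $\gamma$, and
extend the last polynomial to $s=1$. Let $\hat M_\ell(s)$ be the integral of the
result over $[0,s]$. This solves problem (a).

In Stage 2, let $\mathcal W$ be the set of functions of the form in
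Assumption~\ref{a:rec}, with the rates fixed in (b) and free in $[0,\Lambda]$ in
(c). Write $M_\ell[w]$ and $\Theta[w]$ for the functionals defined above. Choose
$\hat w\in\mathcal W$ to minimize
$\max_{\ell<\kappa}\|M_\ell[w]-\hat M_\ell\|_\infty$ to within $1/J$, and report
$\hat\Theta=\Theta[\hat w]$. Searching a countable dense subset makes this choice
measurable.

\section{Minimax Theory and Inference}\label{sec:theory}

\subsection{Rate of Convergence}

For any of the three problems, let $\bar\theta$ be its target and $\mathcal P$ its
model. Define
\[
R(n,J,\rho)=\inf_{\text{designs in }\mathcal D(\rho)}\ \inf_{\hat\theta}\
\sup_{P\in\mathcal P}\EE\|\hat\theta-\bar\theta\|_\infty^2,
\qquad
\varepsilon^2=\frac{K^{2\kappa-1}}{n(1+\rho^2J/K)}.
\]
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the number $J_0$ below,
depend only on $\alpha,\gamma,\kappa,p,L,B$, on $\Lambda$, and in (b) on the given
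rates. They do not depend on $n$, $J$, $T$ or $\rho$.

\begin{thm}[Minimax rate]\label{t:main}
Consider problem (a), (b) or (c), with order $\kappa$. Let $J\ge J_0$,
$1\le n\le J$ and $0\le\rho\le1$.
\begin{enumerate}
\item[(i)] If $\alpha\ge\kappa-1/2$, then
\[
R(n,J,\rho)\asymp\min(1,\varepsilon^2)
=\min\Big\{1,\ \frac{J^{(2\kappa-1)/(2\alpha+1)}}
{n\,(1+\rho^2J^{2\alpha/(2\alpha+1)})}\Big\}.
\]
The procedure of Section~\ref{sec:design} has risk $O(\varepsilon^2)$.
\item[(ii)] If $\alpha<\kappa-1/2$, then $R(n,J,\rho)\gtrsim1/n$.
\end{enumerate}
The lower bounds hold for all $n$, and already for Gaussian drift and errors,
linear $g$ and $r=0$.
\end{thm}

\begin{rmk}
The rate has a simple reading. Outcomes can be compared over a time span of about
$1/K$ before the drift exceeds the noise. Within that span, coin flips displace
the cumulative dose by $\sqrt m/J$, while probing displaces it by $\rho m/J$. A
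displacement $\delta$ gives squared error $1/(nJ\delta^2)$. Each further order
shrinks the usable displacement by a factor $K$. Table~\ref{tab} gives the rates
for $\alpha=2$.
\end{rmk}

\begin{table}[ht]
\centering
\caption{Minimax squared error for $\alpha=2$ and $n\le J$, before truncation at
one.}\label{tab}
\begin{tabular}{lccc}
\toprule
Target&$\kappa$&Standard MRT&Best design\\
\midrule
Cumulative habituation&1&$J^{1/5}/n$&$J^{-3/5}/n$\\
Delayed effect, one known rate&1&$J^{1/5}/n$&$J^{-3/5}/n$\\
Delayed effect, one unknown rate&2&$J^{3/5}/n$&$J^{-1/5}/n$\\
\bottomrule
\end{tabular}
\end{table}

\begin{cor}[One participant]\label{c:one}
In each problem, fix $n\ge1$ and let $J\to\infty$. Then $R(n,J,1)\to0$ if and only
if $\alpha>\kappa-1/2$. In that case the probing design has vanishing worst-case
risk whenever
\begin{equation}\label{eq:rho}
\rho^2J^{1-2\kappa/(2\alpha+1)}\to\infty,
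\end{equation}
which allows $\rho\to0$.
\end{cor}

The weakness of the standard MRT extends to the qualitative question of whether
prompts have any net value.

\begin{cor}[Two explanations of one decline]\label{c:test}
Let $\alpha\ge1/2$. There is a constant $b>0$ and, for each $J\ge J_0$, a pair of
populations satisfying Assumptions \ref{a:samp}--\ref{a:smooth} with the following
properties. Both have $\EE\,\cee(k)=bp(1-s_k)$ at every minute of the outcome
window. In the first, $\EE\,\net(k)=\EE\,\cee(k)$ for all $k$. In the second,
$\EE\,\net(k)=0$ for all $k$. If $n=o(J^{1/(2\alpha+1)})$, the total variation
distance between the laws of their standard MRT data tends to zero. If
$\alpha>1/2$, a probing design with $n=1$ and $\rho\to0$ distinguishes them with
error probabilities tending to zero.
\end{cor}

\subsection{Confidence Intervals}\label{sec:ci}

Let $\theta_i$ be a fixed bounded real linear functional of
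$(M_{i0},\dots,M_{i,\kappa-1})$. Examples are a window average of $M_{i0}(1)$ and,
in problem (b), a window average of $\Theta_i(u)$; see \eqref{eq:repr}. Let
$\hat\theta_i$ be the same functional of the Stage 1 estimates from participant
$i$ alone. Let $\hat\mu$ and $\hat\varsigma^2$ be the sample mean and variance of
the $\hat\theta_i$.

\begin{cor}\label{c:ci}
Suppose that Assumptions \ref{a:samp}--\ref{a:smooth} hold with
$\alpha>\kappa-1/2$, and that $\mathrm{Var}(\theta_i)$ is bounded away from zero.
Use the probing design with \eqref{eq:rho}, $n\to\infty$ and $n\le J$. Then
$\hat\mu=n^{-1}\sum_i\theta_i+o_p(n^{-1/2})$, and
$\sqrt n(\hat\mu-\EE\theta_1)/\hat\varsigma$ converges in distribution to
$N(0,1)$.
\end{cor}

The usual normal interval is thus valid. To first order it is the interval that
would be available if each $\theta_i$ were observed without error.

\section{Discussion}\label{sec:disc}

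Within our model, the questions of Section~\ref{sec:heart} have the following
answers. For $\alpha\ge1/2$, a standard MRT needs on the order of
$J^{1/(2\alpha+1)}$ participants to estimate cumulative habituation to a fixed
small accuracy. A departure of size $\rho$ from constant randomization multiplies
the effective sample size by $1+\rho^2J^{2\alpha/(2\alpha+1)}$, and no adaptive
design improves this order. An individual's delayed effect, with one unknown
recovery rate, can be estimated with vanishing worst-case risk exactly when
$\alpha>3/2$.

These results have limitations. First, they concern rates. We have not optimized
the constants of the probing design, and we report no simulations or data
analysis. We make no claim about precision at the size of HeartSteps.

Second, the design uses $\alpha$, and the upper bound requires $n\le J$ and a dose
response that is smoother than the drift. For $\alpha<\kappa-1/2$ we prove only a
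lower bound.

Third, the rough part of the drift enters additively, and participants are always
available. Availability that responds to earlier prompts would make the dose only
partly controllable and needs a separate analysis.

\appendix
\section*{Supplementary Material}

Throughout, $J\ge J_0$. We use the relations $h\asymp1/K$,
$h^{2\alpha}\asymp1/m$ and $h^\gamma\le h^{2\alpha+1}\le1/J$.

\section{Preliminary Results}

\begin{proof}[Proof of Proposition~\ref{p:net}]
The terms of $\Pi$ with $j<k$ cancel, and the term $j=k$ gives $\cee(k)$. For
$j>k$, the treatment $A_j$ is independent of $\tau_j$ and has mean $p$. By
\eqref{eq:model}, the contribution of $r$ vanishes for $j>k+L$. The contribution
of $g$ at $j$ is
\[
\frac pJ\int_0^1\EE\big\{\partial_xg\big(s_j,x'_j+(a-p)\phi(s_k)/J\big)
\mid\cG_0\big\}\phi(s_k)\,da,
\]
where $x'_j$ is $x_j$ without its $k$th term. Given $\cG_0$, $x'_j$ has mean zero
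and second moment $O(1/J)$. Expanding $\partial_xg$ to first order around $x=0$
shows that the display equals $pw(s_j,s_k)/J+O(J^{-2})$. The sum over $j>k$ is
$\Theta(s_k)+O(1/J)$.
\end{proof}

\begin{lem}\label{l:weights}
For large $m$, the weights in \eqref{eq:dual} exist and are uniformly bounded. If
$F$ has $q$ bounded derivatives and $\ell<q\le\gamma$, then
\begin{equation}\label{eq:taylor}
\frac1m\sum_{j\in I}v^I_{\ell j}F(s_j)=h^\ell F^{(\ell)}(\sigma_c)+O(h^q).
\end{equation}
\end{lem}

\begin{proof}
Let $z(s)=(s^a/a!)_{a<\gamma}$. The matrix
$G=m^{-1}\sum_{j\in I}z(\tilde s_j)z(\tilde s_j)^\top$ is within $O(1/m)$ of the
integral of $zz^\top$ over a subinterval of $[0,N]$ of length at least $1/2$. By
compactness these integrals are uniformly positive definite. The weights are the
entries of $G^{-1}z(\tilde s_j)$, so they are bounded. Taylor's theorem and
\eqref{eq:dual} give \eqref{eq:taylor}.
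\end{proof}

\begin{lem}\label{l:stable}
In problems (b) and (c), all $w,w'\in\mathcal W$ satisfy
\[
\|\Theta[w-w']\|_\infty\lesssim\max_{\ell<\kappa}\|M_\ell[w-w']\|_\infty .
\]
\end{lem}

\begin{proof}
Let $\lambda_1,\dots,\lambda_\kappa$ list the given rates in (b), and the rates of
both functions in (c), with repetitions allowed. For each $s$, the function
$\Delta(s,v)=(w-w')(s,s-v)$ solves
$\prod_{a\le\kappa}(\partial_v+\lambda_a)\Delta=0$. Let $E_0,\dots,E_{\kappa-1}$ be
the solutions with $E_\ell^{(a)}(0)=\one\{a=\ell\}$ for $a<\kappa$. The
coefficients of the equation are bounded in terms of $\kappa$ and $\Lambda$. By
Gronwall's inequality, so are $E_\ell$ and $E_\ell'$ on $[0,1]$. Since
$\Delta(s,v)=\sum_\ell E_\ell(v)\partial_v^\ell\Delta(s,0)$,
\begin{equation}\label{eq:repr}
\Theta[w-w'](u)=p\sum_{\ell<\kappa}(-1)^\ell\int_u^1E_\ell(s-u)\,dM_\ell[w-w'](s).
\end{equation}
Integration by parts finishes the proof. No separation between the rates is
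needed.
\end{proof}

\section{Proof of the Upper Bound in Theorem~\ref{t:main}}

Fix $\ell<\kappa$ and write $\delta=\delta_\ell$, so that $\delta\le h^{\ell+1}$.
Let $Z$ stand for $Z_c$ or $Z_{\ell c}$. Both \eqref{eq:est1} and \eqref{eq:est2}
have the form $\delta\hat w_{\ell c}=Z\cL_c(\psi)$. Here $\cL_c$ is a linear
combination with deterministic $O(1/m)$ coefficients, supported on the sets
$I^\circ$ used in cycle $c$. We call the points of these sets \emph{reading
points}. The coefficients of the terms $\Psi$ sum to zero, so $\cL_c$ annihilates
polynomials in $s_j$ of degree less than $\gamma$. Also $\EE Z=0$ and
$\EE Z^4\lesssim1$.

Under both designs, treatments and signs are independent of $\cG_J$ and are
independent across participants. Let $\cF_j$ be generated by $\cG_j$, by $\bA_j$
and, in the probing design, by the signs $Z_c$ with $j_c<j$.

\begin{lem}\label{l:cycle}
For each participant, $\delta\{\hat w_{\ell c}-w_\ell(\sigma_c)\}=U_c+V_c$, where
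$U_c$ is $\cF_{j_{c+1}}$-measurable and
\[
\EE(U_c\mid\cF_{j_c})=0,\qquad\EE\|U_c\|^2\lesssim\frac1m,\qquad
\|\EE V_c\|\lesssim\frac1J,\qquad\EE\|V_c\|^2\lesssim\frac1J .
\]
\end{lem}

\begin{proof}
Let $r_0$ be the average of $r$ over independent $\mathrm{Bernoulli}(p)$
arguments. Evaluate $x_j$ at the observed treatments, and put
$\xi_j=\psi_j-\beta(s_j)-g(s_j,x_j)-r_0$. Since $\cL_c$ annihilates $r_0$, the
decomposition holds with
\[
U_c=Z\cL_c\{\beta(s_j)+\xi_j\},\qquad
V_c=Z\cL_c\{g(s_j,x_j)\}-\delta w_\ell(\sigma_c).
\]

\emph{Step 1: the drift.} Subtract from $\beta$ its Taylor polynomial of degree
$\ua$ at $\sigma_c$. By Assumption~\ref{a:smooth}, the integral form of the
remainder and Minkowski's inequality, the remainder has second moment
$O(h^{2\alpha})$ throughout the cycle. The variable $Z$ is centered and independent
of $\cF_{j_c}\supset\cG_0$. So $Z\cL_c(\beta)$ has conditional mean zero and second
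moment $O(h^{2\alpha})=O(1/m)$.

\emph{Step 2: the noise.} Take $J_0$ so large that $m\ge2L$. If $j$ is a reading
point, then $j-L,\dots,j$ lie in one segment with probability $p$. The treatments
at these points are independent $\mathrm{Bernoulli}(p)$ variables, independent of
$\cF_{j-L-1}$. By \eqref{eq:model},
\[
\EE(\xi_j\mid\cF_{j-L-1},A_{j-L},\dots,A_{j-1})=r(A_{j-L},\dots,A_{j-1})-r_0 .
\]
Hence $\EE(\xi_j\mid\cF_{j-L-1})=0$. For each reading point $j$, one of two cases
occurs. Either $Z$ is $\cF_{j-L-1}$-measurable, or $j$ lies in the segment $I$ of
\eqref{eq:est2} and $Z$ is independent of $\cF_j$. In both cases
$\EE(Z\xi_j\mid\cF_{j_c})=0$, and $\EE Z^2\langle\xi_j,\xi_k\rangle=0$ for
$k<j-L$. Given all treatments and signs, $\xi_j$ has a bounded second moment, so
$\EE Z^2\|\xi_j\|^2\lesssim1$. Only $O(m)$ pairs contribute to
$\EE\|Z\cL_c(\xi)\|^2$, which is therefore $O(1/m)$. This proves the claims about
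$U_c$.

\emph{Step 3: $V_c$ under the probing design.} Write $x_j=y_j+e_j$, where
\[
y_j=\frac1J\sum_{k<j}\phi(s_k)(p_k-p),\qquad
e_j=\frac1J\sum_{k<j}\phi(s_k)(A_k-p_k).
\]
Both $x_j$ and $y_j$ have norm at most $B$. Given $\cG_0$ and the signs, $e_j$ has
mean zero and second moment at most $B^2/J$. By Taylor's theorem,
$g(s_j,x_j)-g(s_j,y_j)$ then has conditional mean $O(1/J)$ and conditional second
moment $O(1/J)$. Its contribution to $V_c$ obeys the required bounds.

By \eqref{eq:taylor}, the first segment of a probe $(\ell',\nu)$ in cycle $c'$ adds
\[
\rho_0Z_{c'}\nu h^{\ell'+1}\phi^{(\ell')}(\sigma_{c'})+O(h^{\gamma+1})
\]
to $y$. The third segment subtracts the same main term, with an error of the same
order. There are $O(1/h)$ probes in the trial. So on the middle segment of probe
$(\ell,\nu)$ in cycle $c$,
\[
y_j=Z_c\nu\delta\,\phi^{(\ell)}(\sigma_c)+O(h^\gamma).
\]
Let $P$ be the Taylor polynomial of total degree $\gamma-1$ of
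$(a,y)\mapsto g(\sigma_c+a,y\phi^{(\ell)}(\sigma_c))$ at $(0,0)$. As $\delta\le h$,
we have $g(s_j,y_j)=P(h\tilde s_j,Z_c\nu\delta)+O(h^\gamma)$. By \eqref{eq:dual},
the choice of $f_\nu$ and $Z_c^2=1$,
\[
Z_c\cL_c\{g(s_j,y_j)\}=Z_c\sum_\nu f_\nu P(0,Z_c\nu\delta)+O(h^\gamma)
=\delta\,\partial_yP(0,0)+O(1/J).
\]
Finally, $\partial_yP(0,0)=w_\ell(\sigma_c)$.

\emph{Step 4: $V_c$ under the standard MRT.} We have
$\cL_c\{g(s_j,0)\}=O(h^\gamma)=O(1/J)$. Put $\zeta_j=g(s_j,x_j)-g(s_j,0)$. Given
$\cG_0$, $x_j$ is a sum of fewer than $J$ independent centered vectors of norm at
most $B/J$. Thus $\EE(\|x_j\|^4\mid\cG_0)\lesssim J^{-2}$, and the Cauchy--Schwarz
inequality gives $\EE Z^2\|\zeta_j\|^2\lesssim1/J$. Together with
$\delta^2\le h^2/m\le1/J$, this gives $\EE\|V_c\|^2\lesssim1/J$.

The same moment bound and Taylor's theorem give
\[
\EE(Z\zeta_j\mid\cG_0)=\partial_xg(s_j,0)\,\EE(Zx_j\mid\cG_0)+O(1/J).
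\]
For $j\in I$ the expectation on the right is zero. For $j\in I''$,
\eqref{eq:taylor} shows that it equals
\[
\frac1{J\sqrt m}\sum_{k\in I'}v^{I'}_{\ell k}\phi(s_k)
=\delta\phi^{(\ell)}(\sigma_c)+O(h^\gamma).
\]
Now apply \eqref{eq:taylor}, with derivative order zero and $q=\gamma-1$, to
$s\mapsto\partial_xg(s,0)\phi^{(\ell)}(\sigma_c)$. This yields
$\EE\{Z\cL_c(\zeta)\mid\cG_0\}=\delta w_\ell(\sigma_c)+O(\delta h^{\gamma-1}+1/J)$.
Since $\delta h^{\gamma-1}\le1/J$, we obtain $\|\EE V_c\|\lesssim1/J$.
\end{proof}

We now sum over cycles. Let $\bar U_c$, $\bar V_c$ and $\bar w_\ell$ be averages
over participants. The $\bar U_c$ are martingale differences. By independence and
$n\le J$,
\[
\EE\|\bar U_c\|^2\lesssim\frac1{nm},\qquad
\EE\|\bar V_c\|^2\lesssim\frac1{nJ}+\frac1{J^2}\lesssim\frac1{nJ}.
\]
Stage 1 gives cycle $c$ a deterministic weight $q_c(s)=O(h)$. This weight is zero
before the group containing $c$ and equals $q_c(1)$ after it. We have
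\[
\delta\{\hat M_\ell(s)-\bar M_\ell(s)\}
=\sum_cq_c(s)\bar U_c+\sum_cq_c(s)\bar V_c
+\delta\Big\{\sum_cq_c(s)\bar w_\ell(\sigma_c)-\bar M_\ell(s)\Big\}.
\]
The supremum norm of the first term is at most
\[
\max_{c'}\Big\|\sum_{c\le c'}q_c(1)\bar U_c\Big\|+O(h)\max_c\|\bar U_c\|.
\]
Apply Doob's inequality to the first maximum, and bound the square of the second
by a sum. As there are $O(1/h)$ cycles, the second moment is at most a constant
times $h^2\sum_c\EE\|\bar U_c\|^2\lesssim h/(nm)=1/(nJ)$.

The second term is at most $O(h)\sum_c\|\bar V_c\|$. Its second moment is
$O(1/(nJ))$ by Minkowski's inequality.

For the third term, $\bar w_\ell$ has $\gamma-\ell-1$ bounded derivatives, and this
number is positive because $\gamma\ge2\kappa$. The interpolation reproduces
polynomials of degree less than $\gamma$. Its Lagrange basis functions are bounded
on the intervals of length $O(h)$ where they are used. Its error is therefore
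$O(h^{\gamma-\ell-1})$, and the third term is $O(h^\gamma)=O(1/J)$. Altogether, for
every $\ell<\kappa$,
\begin{equation}\label{eq:upper}
\EE\|\hat M_\ell-\bar M_\ell\|_\infty^2\lesssim\frac1{nJ\delta_\ell^2}
\asymp\frac{K^{2\ell+1}}{n\max(1,\rho^2m)}\lesssim\varepsilon^2 .
\end{equation}

This settles (a). In (b) and (c), the average $\bar w$ belongs to $\mathcal W$
because the rates are shared. Hence
\[
\max_{\ell<\kappa}\|M_\ell[\hat w-\bar w]\|_\infty
\le2\max_{\ell<\kappa}\|\hat M_\ell-\bar M_\ell\|_\infty+1/J .
\]
Lemma~\ref{l:stable}, \eqref{eq:upper} and $J^{-2}\lesssim\varepsilon^2$ give risk
$O(\varepsilon^2)$. All targets are bounded by $B^2$, so the zero estimator has
risk $O(1)$. \qed

\section{Proof of the Lower Bounds in Theorem~\ref{t:main}}\label{s:lower}

We use outcomes that are constant over the $T$ minutes and treat them as scalars.
In this section $|\cdot|_2$ is the Euclidean norm. Assume first that
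$\alpha\ge\kappa-1/2$, and fix any design in $\mathcal D(\rho)$.

\emph{Step 1: two dose responses.} Take distinct rates
$\lambda_1,\dots,\lambda_\kappa$. In (a) use $0,\dots,\kappa-1$. In (b) use the
given rates. In (c) use $2d$ equally spaced points of $[0,\Lambda]$. By
invertibility of the Vandermonde matrix, there is a function
$W(v)=\sum_ao_ae^{-\lambda_av}$ with
\[
W^{(q)}(0)=0\quad(0\le q\le\kappa-2),\qquad W^{(\kappa-1)}(0)=1 .
\]
In (a) and (b), let $w^{[0]}=0$ and $w^{[1]}(s,u)=bW(s-u)$. In (c), let
\[
w^{[0]}(s,u)=-b\sum_{a>d}o_ae^{-\lambda_a(s-u)},\qquad
w^{[1]}(s,u)=b\sum_{a\le d}o_ae^{-\lambda_a(s-u)},
\]
so that each uses $d$ rates. In all cases $w^{[1]}-w^{[0]}=bW(s-u)$.

Take $\phi(u)$ to be a small constant times $(e^{\lambda_au})_{a\le\kappa}$. Then
$w^{[z]}$ arises from a function $g^{[z]}$ that is linear in $x$ and satisfies
Assumption~\ref{a:smooth} for $|b|\le b_0$, a small constant. The two targets are
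non-random. In (a) they differ by $|b|$ at $s=1$. In (b) and (c) they differ by
$pb\int_0^{1-u}W(v)\,dv$, which is not identically zero. Their distance is
therefore at least a constant times $|b|$.

\emph{Step 2: the drift.} For integers $\omega$ and a small constant $c_1>0$, put
\[
\mu_\omega=\frac{c_1^2}J\Big(\frac K{1+|\omega|}\Big)^{2\kappa}\one\{|\omega|\le K\},
\qquad
\beta(s)=\sum_\omega\sqrt{\mu_\omega}\,
\{N_\omega\cos(\pi\omega s)+N'_\omega\sin(\pi\omega s)\}.
\]
The coefficients $N_\omega,N'_\omega$ are independent standard normal variables,
drawn separately for each participant. Then
$\EE\beta^{(a)}(s)^2=\sum_\omega\mu_\omega(\pi\omega)^{2a}$, and
\[
\EE\{\beta^{(\ua)}(s+v)-\beta^{(\ua)}(s)\}^2
\lesssim\sum_\omega\mu_\omega|\omega|^{2\ua}\min(1,\omega^2v^2).
\]
If $\alpha>\kappa-1/2$, then
$\sum_\omega\mu_\omega(1+|\omega|)^{2\alpha}\lesssim c_1^2K^{2\alpha+1}/J=c_1^2$.
Since $\min(1,y^2)\le|y|^{2(\alpha-\ua)}$, Assumption~\ref{a:smooth} holds for
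small $c_1$. If $\alpha=\kappa-1/2$, then $K^{2\kappa}=J$ and $\ua=\kappa-1$. The
assumption then follows from $\sum_\omega(1+|\omega|)^{-2}<\infty$ and
$\sum_\omega(1+|\omega|)^{-2}\min(1,\omega^2v^2)\lesssim|v|$.

Under $P_z$, for $z=0,1$, let
\[
Y_j(\ba_j)=a_jO_j(\ba_{j-1}),\qquad
O_j(\ba_{j-1})=g^{[z]}(s_j,x_j)+\beta(s_j)+c_1\epsilon_j,
\]
with independent standard normal $\epsilon_j$. Let $\cG_j$ be generated by $\beta$
and $\epsilon_1,\dots,\epsilon_j$. For small $c_1$ and $b_0$, both distributions
belong to $\mathcal P$. We reveal $O_j$ to the analyst even when $A_j=0$. This can
only increase the Kullback--Leibler divergence $\mathrm{KL}$ between the two laws
of the data.

\emph{Step 3: the divergence under an adaptive design.} Let
$\Sigma=\Gamma\Gamma^\top$ be the covariance matrix of
$(\beta(s_j)+c_1\epsilon_j)_{j\le J}$, with $\Gamma$ lower triangular. Under $P_0$,
write this vector for participant $i$ as $\Gamma\eta_i$. Then $\eta_{ij}$ is
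standard normal and independent of everything observed before $O_{ij}$. The two
dose responses differ by $bX_{ij}$, where
\[
X_{ij}=\frac1J\sum_{k<j}W(s_j-s_k)(A_{ik}-p).
\]
Condition on the seed and factor the likelihood in the order of the decisions. The
factors for the treatments are the same under both hypotheses. The factors for the
outcomes multiply to one Gaussian density per participant. So
\[
\log\frac{dP_0}{dP_1}=\sum_i\Big\{-b\,\eta_i^\top\Gamma^{-1}X_i
+\frac{b^2}2|\Gamma^{-1}X_i|_2^2\Big\}.
\]
The $j$th entry of $\Gamma^{-1}X_i$ depends only on $\bA_{i,j-1}$, so the first
term has mean zero. Therefore
\begin{equation}\label{eq:kl}
\mathrm{KL}=\frac{b^2}2\sum_i\EE_0\,X_i^\top\Sigma^{-1}X_i .
\end{equation}

\emph{Step 4: passing to frequencies.} Fix a smooth function $\chi$ equal to one
on $[0,1]$ and to zero on $[3/2,2]$. Define the $2J\times J$ matrix
\[
D_{jk}=\chi(s_j)W(s_j-s_k)\one\{j>k\}.
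\]
The vector $J^{-1}D(A_{ik}-p)_{k\le J}$ extends $X_i$ to $2J$ coordinates. Extend
$\beta(s_j)+c_1\epsilon_j$ to $j\le2J$ as well. Its covariance matrix
$\tilde\Sigma$ is circulant, with eigenvalues $c_1^2+2J\mu_\omega$ for
$-J<\omega\le J$.

Let $Q(y)=y^\top\tilde\Sigma^{-1}y$. By the Schur complement formula,
$X^\top\Sigma^{-1}X\le Q(y)$ for every extension $y$ of $X$. With $\hat y$ the
unitary discrete Fourier transform,
\begin{equation}\label{eq:Q}
Q(y)\lesssim\sum_{-J<\omega\le J}
\min\Big\{1,\Big(\frac{1+|\omega|}K\Big)^{2\kappa}\Big\}|\hat y(\omega)|^2 .
\end{equation}
Let $\nabla$ be the cyclic backward difference in $j$. Its Fourier multiplier has
modulus $2|\sin(\pi\omega/2J)|\ge2|\omega|/J$.

We bound the entries of $\nabla^\kappa D$. They vanish for $j\le k$, since
$\chi=0$ near $2$. They are $O(J^{1-\kappa})$ for $k<j\le k+\kappa$, since
$W(v)=O(|v|^{\kappa-1})$. They are $O(J^{-\kappa})$ for $j>k+\kappa$, by
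smoothness. Thus all absolute row and column sums of $\nabla^\kappa D$ are
$O(J^{1-\kappa})$. Those of $D$ are $O(J)$. This has two consequences.

First, the column sums show that each column $D_k$ satisfies
$|\hat D_k(\omega)|\lesssim J^{1/2}(1+|\omega|)^{-\kappa}$. By \eqref{eq:Q},
\begin{equation}\label{eq:col}
Q(D_k)\lesssim J\sum_\omega\min\{(1+|\omega|)^{-2\kappa},K^{-2\kappa}\}
\lesssim JK^{1-2\kappa}.
\end{equation}
Second, Schur's test bounds the operator norms of $D$ and $\nabla^\kappa D$ by
$O(J)$ and $O(J^{1-\kappa})$. For $y=J^{-1}Du$ with $u\in\RR^J$, \eqref{eq:Q} gives
\begin{equation}\label{eq:op}
Q(y)\lesssim K^{-2\kappa}\big(|y|_2^2+J^{2\kappa}|\nabla^\kappa y|_2^2\big)
\lesssim K^{-2\kappa}|u|_2^2 .
\end{equation}

\emph{Step 5: conclusion.} Split $A_{ik}-p=(A_{ik}-p_{ik})+(p_{ik}-p)$ and use
$Q(y+y')\le2Q(y)+2Q(y')$. The terms $A_{ik}-p_{ik}$ are martingale differences, so
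they contribute at most $J^{-2}\sum_kQ(D_k)$ per participant in expectation. Bound
this by \eqref{eq:col}. Bound the other part by \eqref{eq:op} and
\eqref{eq:budget}. From \eqref{eq:kl},
\begin{equation}\label{eq:klfinal}
\mathrm{KL}\lesssim b^2n\big(K^{1-2\kappa}+\rho^2JK^{-2\kappa}\big)
=b^2/\varepsilon^2 .
\end{equation}
Take $b$ to be a small constant times $\min(1,\varepsilon)$, so that $|b|\le b_0$
and $\mathrm{KL}\le1/2$. By Pinsker's inequality the total variation distance is at
most $1/2$. Under one of the hypotheses, any estimator therefore misses by at least
half the distance between the targets with probability at least $1/4$. Hence
$R\gtrsim\min(1,\varepsilon^2)$, which proves (i).

For (ii), use the construction for $\alpha^*=\kappa-1/2$, with
$K=J^{1/(2\kappa)}$. The derivatives of this drift of order below $\kappa-1$ are
Lipschitz in mean square, and the derivative of order $\kappa-1$ is H\"older of
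order $1/2$ in mean square. For small $c_1$ it therefore satisfies
Assumption~\ref{a:smooth} at the given $\alpha<\alpha^*$. Now
$J/K=K^{2\kappa-1}$, so \eqref{eq:klfinal} gives $\mathrm{KL}\lesssim b^2n$. Taking
$b$ to be a small multiple of $n^{-1/2}$ proves (ii). \qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{c:one}]
If $\alpha>\kappa-1/2$, then $\varepsilon^2\le K^{2\kappa}/(n\rho^2J)\to0$ under
\eqref{eq:rho}. That condition also gives $\rho^2m\ge1$ eventually. If
$\alpha=\kappa-1/2$, then $\varepsilon^2\ge1/(2n)$. For smaller $\alpha$, apply
Theorem~\ref{t:main}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:test}]
Use Section~\ref{s:lower} with $\kappa=1$, $\lambda_1=0$, $w^{[0]}=0$ and
$w^{[1]}=-b$, for a small constant $b$. Add $bp(1-s)$ to the drift under both
hypotheses. This preserves the assumptions for small $b$ and $c_1$, and leaves
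\eqref{eq:klfinal} unchanged. Since $x_k$ is centered under the standard MRT, both
populations have $\EE\,\cee(k)=bp(1-s_k)$. Under $P_0$ a prompt has no later
effect. Under $P_1$ it lowers each of the $J-k$ later effects by $b/J$, so
\[
\EE\,\net(k)=bp(1-s_k)-pb(J-k)/J=0 .
\]
For $\rho=0$, \eqref{eq:klfinal} gives $\mathrm{KL}\lesssim n/K\to0$, and Pinsker's
inequality applies. Finally, $M_0(1)$ equals $0$ under $P_0$ and $-b$ under $P_1$.
The last claim thus follows from Corollary~\ref{c:one}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:ci}]
The probing design does not depend on $n$. Applying \eqref{eq:upper} to the whole
sample and to one participant gives
\[
n\,\EE\Big(\hat\mu-\frac1n\sum_i\theta_i\Big)^2+\EE(\hat\theta_1-\theta_1)^2
\lesssim\frac{K^{2\kappa}}{\rho^2J}\to0 .
\]
The first term gives the stated expansion. By the second, $\hat\varsigma$ differs
from the sample standard deviation of the $\theta_i$ by $o_p(1)$. The $\theta_i$
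are independent, identically distributed and uniformly bounded, with variance
bounded away from zero. Lyapunov's central limit theorem and Slutsky's lemma
complete the proof.
\end{proof}

\end{document}
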